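\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Calibration without Weights\\ Vorono\"i Refinements of Polynomial Size in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every polytopial complex of $\R^d$ defined by $T$ hyperplanes is refined by a Vorono\"i diagram with at most $CT^{c}$ sites, where $C$ and $c$ depend only on $d$. The angles and distances between the hyperplanes do not enter the bound.

Ordinary calibration on a fixed grid of polynomial size therefore yields vanishing internal regret, at the optimal rates $n^{-1/2}$ with full monitoring and $n^{-1/3}$ with partial monitoring. Laguerre diagrams had been brought into this problem because no such bound was expected.

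The same construction gives conforming Delaunay triangulations of polynomial size in every fixed dimension. This was known in the plane and, as far as we know, open in all higher dimensions.

\bigskip

\textsl{Key Words:} Calibration, Internal Regret, Partial Monitoring, Vorono\"i Diagrams, Conforming Delaunay Triangulations
\end{abstract}

Foster \& Vohra \cite{FV97} showed that a forecaster who best responds to calibrated predictions has no internal regret. When the predictions belong to a finite grid, calibration only says that the outcomes following a prediction average out to a point of its Vorono\"i cell. An arbitrary grid thus leaves a residual regret, because its cells straddle the boundaries between best-response areas. This residual disappears if the Vorono\"i diagram refines these areas.

Perchet \cite{Per} used such refinements to obtain the optimal rate $n^{-1/3}$ under partial monitoring. He worked with Laguerre diagrams, whose sites carry weights. His reason was that the number of Vorono\"i sites may depend on the angles between the hyperplanes, and so be unbounded even when there are few of them \cite[Section 1.3]{Per}.

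\medskip

The same question has a long history in geometry. Salzberg, Delcher, Heath \& Kasif \cite{SDHK} asked how many examples a nearest-neighbor rule needs to represent a given concept exactly. Bishop \cite{Bis} proved that $O(T^{5/2})$ sites suffice for a planar subdivision of size $T$. For the related problem of conforming Delaunay triangulations, Edelsbrunner \& Tan \cite{ET} had obtained a cubic bound, also in the plane.

In dimension three, conforming Delaunay triangulations were constructed by Murphy, Mount \& Gable \cite{MMG} and by Cohen-Steiner, Colin de Verdi\`ere \& Yvinec \cite{CCY}, and conforming Vorono\"i meshes by Abdelkader et al.\ \cite{VC}. The number of points they use depends on the geometry of the input. We know of no earlier bound in terms of $T$ alone, polynomial or not, for either problem when $d\geq3$.

\medskip

Our main result is Theorem \ref{main}: in every fixed dimension, polynomially many sites suffice. It follows from Theorem \ref{flats}, which applies to arbitrary affine subspaces and also settles the Delaunay problem.

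Several ingredients have precedents. Placing sites on the walls and then splitting them into mirror images is the planar method of \cite{SDHK,Bis}. Protecting spheres appear in \cite{MMG,CCY}, and grids restricted to the scales of pairwise distances in Har-Peled \cite{HP}. Our auxiliary subspaces are inspired by the Lipschitz stratifications of Mostowski \cite{Mos}. Angle-free estimates for products of projections were proved by Kirchheim, Kopeck\'a \& M\"uller \cite{KKM}. The proof of Theorem \ref{flats} uses none of these results.

\bigskip

Section 1 states the geometric theorems and applies them with full monitoring. Section 2 treats partial monitoring. Section 3 gives the application to Delaunay triangulations and discusses the constants. Theorem \ref{flats} is proved in the Appendix.

\section{Full monitoring}

\subsection{Model and definitions}

At stage $n$ the forecaster chooses $i_n\in\mathcal I$ and Nature simultaneously chooses $j_n\in\mathcal J$. These sets have cardinalities $I$ and $J\geq2$. The payoff is $\rho(i_n,j_n)$, and $\rho$ is extended bilinearly to mixed actions. A strategy is \textsl{internally consistent} if, against every strategy of Nature, the internal regret
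\[R_n=\max_{i,k\in\mathcal I}\ \frac1n\sum_{s\leq n:\ i_s=i}\big(\rho(k,j_s)-\rho(i,j_s)\big)\]
tends to $0$ almost surely.

For a finite set of sites $\{y(l);\ l\in\mathcal L\}$ in a Euclidean space, put
\[g_l(y)=\max_{k\in\mathcal L}\Big(\|y-y(l)\|^2-\|y-y(k)\|^2\Big)\geq0.\]
The \textsl{Vorono\"i cell} $V(l)$ is the set where $g_l$ vanishes.

Suppose that the sites lie in $\Delta(\mathcal J)$ and that the forecaster predicts $y(l_n)$ at stage $n$. Let $N_n(l)=\{s\leq n;\ l_s=l\}$, and let $\bar\jmath_n(l)$ be the empirical distribution of Nature's actions on this set. Terms with $N_n(l)=\emptyset$ count as $0$ throughout. The predictions are \textsl{calibrated} if
\[C_n=\max_{l}\frac{|N_n(l)|}{n}\,g_l\big(\bar\jmath_n(l)\big)\]
tends to $0$ almost surely. Every finite grid admits a calibrated strategy with $\mathbb E[C_n]=O(n^{-1/2})$ against every strategy of Nature; see \cite{FV98} and \cite[Proposition 1.5]{Per}.

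We use Hoffman's bound \cite{Hof} in the following form. If $K$ is a polytope containing the sites, there is a constant $H$ such that
\begin{equation}\label{hoff}
\mathrm{dist}\big(y,V(l)\cap K\big)\leq H\,g_l(y)\qquad\text{for all } y\in K,\ l\in\mathcal L.
\end{equation}

\subsection{Calibration and Vorono\"i diagram}

A \textsl{polytopial complex} of a full-dimensional polytope $K\subset\R^d$ is a finite family of full-dimensional polytopes with disjoint interiors and union $K$. Its \textsl{defining hyperplanes} are those spanned by the facets of its members.

From now on, \textsl{polynomial in $T$} means at most $CT^c$, where $C$ and $c$ depend only on the dimension $d$. The proofs give $c=2^{O(d)}$.

\begin{theorem}\label{main}
Consider a polytopial complex of $K\subset\R^d$ with $T$ defining hyperplanes. There is a set of sites in the interior of $K$, of cardinality polynomial in $T$, such that each $V(l)\cap K$ is contained in one member of the complex.
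\end{theorem}

A \textsl{flat} is a non-empty proper affine subspace of $\R^d$. We write $\pi_A$ for the orthogonal projection onto a flat $A$, and $u_A(x)=x-\pi_A x$.

\begin{definition}
Two points $x$ and $c$ are aligned at the flat $A$ if $c\notin A$ and, for some $t>0$,
\[\|u_A(x)-t\,u_A(c)\|\leq\frac t4\,\|u_A(c)\|.\]
\end{definition}

This implies $\langle u_A(x),u_A(c)\rangle>0$. Hence $x\notin A$ and, if $A$ is a hyperplane, $x$ and $c$ lie strictly on the same side of it.

\begin{theorem}\label{flats}
For any family of at most $T$ flats of $\R^d$, there is a non-empty set $P$, of cardinality polynomial in $T$, with the following property. If $x\in\R^d$ and $c$ is a point of $P$ nearest to $x$, then $x$ and $c$ are aligned at every flat of the family that does not contain $c$.

If all the flats contain the origin, then $P$ can be taken to consist of the origin and of unit vectors, in such a way that every $x\neq0$ has a positive inner product with one of them.
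\end{theorem}

The proof is in Appendix \ref{app}. To deduce Theorem \ref{main} we must split the sites that lie on hyperplanes. We start with linear hyperplanes.

\begin{lemma}\label{cone}
Given at most $T$ linear hyperplanes of $\R^d$, there is a non-empty set $Q$ of unit vectors, of cardinality polynomial in $T$, such that:
\begin{itemize}
\item[i)] no point of $Q$ lies on any of the hyperplanes;
\item[ii)] if $v$ maximizes $\langle x,\cdot\rangle$ over $Q$, none of the hyperplanes strictly separates $x$ from $v$.
\end{itemize}
\end{lemma}
\textbf{Proof.} We argue by induction on $d$. For $d=1$, take $Q=\{-1,1\}$.

For $d\geq2$, let $P'$ be the set of unit vectors given by the second part of Theorem \ref{flats}. If $x\neq0$ and $c$ maximizes $\langle x,\cdot\rangle$ over $P'$, then $c$ is a nearest site to every large multiple of $x$. So $x$ and $c$ lie strictly on the same side of each hyperplane not containing $c$.

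For $c\in P'$, apply the induction hypothesis in $c^\perp$ to the traces of the hyperplanes containing $c$. This gives a set $Q_c$. For $\delta>0$, put
\[Q=\Big\{\sqrt{1-\delta^2}\,c+\delta v;\ c\in P',\ v\in Q_c\Big\}.\]
Point i) holds for small $\delta$. Suppose that ii) fails along a sequence $\delta\to0$, at unit vectors $x_\delta$. After extracting a subsequence, the pair $(c,v)$ and the separating hyperplane $A$ are fixed, and $x_\delta\to x$.

If $c\in A$, the normal to $A$ lies in $c^\perp$. As $v$ maximizes $\langle x_\delta,\cdot\rangle$ over $Q_c$, this contradicts the choice of $Q_c$. If $c\notin A$, note that $c$ maximizes $\langle x,\cdot\rangle$ over $P'$. So $x$ and $c$ are strictly on the same side of $A$, which is a contradiction for small $\delta$. $\hfill\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{main}.} Apply Theorem \ref{flats} to the defining hyperplanes. For each $c\in P$, apply Lemma \ref{cone} to the directions of the hyperplanes containing $c$, and call the result $Q_c$. Consider the sites $c+\delta v$ with $c\in P$ and $v\in Q_c$. For small $\delta$, none lies on a hyperplane.

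We claim that, for small $\delta$, no hyperplane strictly separates a point $x\in K$ from a nearest site $c+\delta v$. For hyperplanes containing $c$, this holds because $v$ maximizes $\langle x-c,\cdot\rangle$ over $Q_c$. For the others it follows, as above, by letting $\delta\to0$ and using the compactness of $K$.

The facets of $K$ span defining hyperplanes. So the nearest sites of an interior point of $K$ are interior to $K$. Keep only the interior sites, and let $x\in V(l)\cap K$. Every point of the segment $[y(l),x)$ is interior to $K$, so $y(l)$ was already a nearest site to it before the deletion. Hence no defining hyperplane strictly separates $x$ from $y(l)$, and $x$ belongs to the member of the complex that contains $y(l)$. $\hfill\Box$

\subsection{Optimal algorithm with full monitoring}

\begin{theorem}\label{full}
Every game admits a grid of $\Delta(\mathcal J)$ with at most $CI^c$ points, where $C$ and $c$ depend only on $J$, and best responses $i(l)$ to its points $y(l)$, such that playing $i_n=i(l_n)$ guarantees $R_n=O(C_n)$.

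In particular, every strategy calibrated on this grid induces an internally consistent strategy, and $\mathbb E[R_n]=O(n^{-1/2})$ can be achieved.
\end{theorem}
\textbf{Proof.} Identify the affine hull of $\Delta(\mathcal J)$ with $\R^{J-1}$. The distinct best-response areas with non-empty interior form a polytopial complex with at most $I^2+J$ defining hyperplanes. Theorem \ref{main} gives a grid and actions $i(l)$ that are best responses on all of $V(l)\cap\Delta(\mathcal J)$. By (\ref{hoff}),
\[\rho(k,y)-\rho(i(l),y)\leq O\big(g_l(y)\big)\qquad\text{for all } k\in\mathcal I,\ y\in\Delta(\mathcal J).\]
Take $y=\bar\jmath_n(l)$, multiply by $|N_n(l)|/n$, and sum over the $l$ such that $i(l)=i$. $\hfill\Box$

\section{Partial monitoring}

\subsection{Definitions}

The forecaster now observes only a signal in a finite set $\mathcal S$, drawn with law $s(i_n,j_n)$. The \textsl{flag} of $y\in\Delta(\mathcal J)$ is $\mathbf s(y)=(s(i,y))_{i\in\mathcal I}$. Flags form a polytope $\mathcal F$, and the worst payoff compatible with a flag is
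\[W(x,f)=\min\{\rho(x,y);\ \mathbf s(y)=f\}.\]
Each stage has a type $l_n$, to which a mixed action $x(l_n)$ is attached. Let $\bar f_n(l)$ and $\bar\rho_n(l)$ be the averages over $N_n(l)$ of the flags and of the payoffs. The internal regret of type $l$ is
\[\mathcal R_n(l)=\max_{x\in\Delta(\mathcal I)}W\big(x,\bar f_n(l)\big)-\bar\rho_n(l).\]

We use two known facts. First, $W(x,\cdot)$ is Lipschitz on $\mathcal F$, uniformly in $x$ \cite{LMS}. Second, $\mathcal F$ has a polytopial complex, within its affine hull, on each member of which a single mixed action maximizes $W(\cdot,f)$ \cite[Proposition 2.6 and Appendix A.2]{Per}. Let $T$ be the number of its defining hyperplanes. We assume $\dim\mathcal F\geq1$, since otherwise one type suffices.

\subsection{Optimal algorithm}

\begin{theorem}\label{partial}
There is a grid of $\mathcal F$ with at most $CT^c$ points, where $C$ and $c$ depend only on $\dim\mathcal F$, such that unweighted calibration of the estimated flags on this grid guarantees, against every strategy of Nature,
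\[\mathbb E\left[\max_l\frac{|N_n(l)|}{n}\,\mathcal R_n(l)^+\right]=O\big(n^{-1/3}\big).\]
\end{theorem}

This rate cannot be improved in general \cite{CLS}. The algorithm is that of \cite[Theorem 2.10]{Per} with all weights equal to zero; only the grid is new.

\medskip

\noindent\textbf{Proof.} Theorem \ref{main} gives sites $f(l)$ and mixed actions $x(l)$ that are best responses on $V(l)\cap\mathcal F$. By (\ref{hoff}) and the Lipschitz property,
\begin{equation}\label{gap}
\max_xW(x,f)-W(x(l),f)\leq O\big(g_l(f)\big)\qquad\text{for all } f\in\mathcal F.
\end{equation}

At stage $n$, given $l_n$, the forecaster plays uniformly with probability $n^{-1/3}$ and according to $x(l_n)$ otherwise. Let $e_n\in\R^{\mathcal I\times\mathcal S}$ be the indicator of the observed action and signal, divided by the probability of that action. Given the past, $l_n$ and $j_n$, its mean is $\mathbf s(j_n)$ and its second moment is $O(n^{1/3})$. Define
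\[U_n^{lk}=\mathbf 1_{\{l_n=l\}}\Big(\|e_n-f(l)\|^2-\|e_n-f(k)\|^2\Big),\qquad S_n=U_1+\dots+U_n.\]
The type $l_n$ is drawn from an invariant measure of $S_{n-1}^+$. This is a probability $\lambda$ satisfying $\sum_k\lambda(k)(S_{n-1}^{kl})^+=\lambda(l)\sum_k(S_{n-1}^{lk})^+$ for all $l$.

Since $U_n$ is affine in $e_n$, invariance gives $\mathbb E\langle S_{n-1}^+,U_n\rangle=0$. From $\|S_n^+\|\leq\|S_{n-1}^++U_n\|$ we deduce $\mathbb E\|S_n^+\|^2=O(n^{4/3})$. Replacing the estimates by the true flags changes $S_n$ by a martingale with second moment $O(n^{4/3})$. Therefore
\[\mathbb E\big[|N_n(l)|\,g_l(\bar f_n(l))\big]=O(n^{2/3}).\]
Finally, $|N_n(l)|\,\big|\bar\rho_n(l)-\rho(x(l),\bar\jmath_n(l))\big|$ has expectation $O(n^{2/3})$, and $\rho(x(l),\bar\jmath_n(l))\geq W(x(l),\bar f_n(l))$. We conclude with (\ref{gap}). $\hfill\Box$

\section{Concluding remarks}

\subsection{Extension to Delaunay triangulations}

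A \textsl{Delaunay cell} of a finite set $P$ is the convex hull of the points of $P$ nearest to some $x\in\R^d$. These cells form a face-to-face subdivision of the convex hull of $P$. A \textsl{Delaunay triangulation} is a triangulation refining it without new vertices.

\begin{theorem}\label{delaunay}
Consider polytopes of any dimensions in $\R^d$, with $T$ faces in total. There is a set $P$, of cardinality polynomial in $T$, such that each of these faces is a union of simplices of any Delaunay triangulation of $P$.
\end{theorem}
\textbf{Proof.} Apply Theorem \ref{flats} to the affine hulls of the faces of dimension less than $d$. If $A$ is the affine hull of a face, all the nearest sites of a point of $A$ lie in $A$. Hence every vertex belongs to $P$. Moreover, the Delaunay cells of $P\cap A$, computed within $A$, are Delaunay cells of $P$.

We show by induction on $k$ that a face $F$ of dimension $k$ is a union of Delaunay cells. Let $A$ be its affine hull. The $k$-dimensional cells of $P\cap A$ cover $F$. The relative boundary of $F$ is a union of cells of lower dimension, so it meets the relative interior of none of them. Each of them is thus contained in $F$, or has its relative interior disjoint from $F$. Those of the first kind have union $F$. $\hfill\Box$

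\subsection{Size of the constants}

The exponent $c$ must be at least $d$, because $T$ hyperplanes in general position create a number of regions of order $T^d$. Laguerre diagrams attain this order \cite[Section 1.3]{Per}, whereas we only obtain $c=2^{O(d)}$. They therefore remain the more economical tool, and we do not know whether $c=O(d)$ is possible without weights.

Only the number of sites is independent of the geometry. As in \cite{Per}, the constants in the rates of convergence depend on the game, in particular through (\ref{hoff}).

\appendix

\section{Proof of Theorem \ref{flats}}\label{app}

Sites are created in $d$ rounds, one for each dimension of flats. The difficulty is that Vorono\"i cells must be arbitrarily long and thin, so a point $x$ may be very far from its nearest site $c$. We add flats of lower dimension which ensure that the flats passing near $c$ look the same from $x$, up to a dilation, as from some auxiliary point $w$. Neighboring sites are placed so that comparing them at $x$ amounts to comparing them at $w$. They are dense enough to force $w$ to be close to $c$, which gives the alignment.

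\medskip

Write $q_c(x)=\|x-c\|^2$ and $r_A(x)=\|u_A(x)\|$. In this appendix the constants in $O(\cdot)$ depend only on $d$, and $m_*$ is an integer that is large enough in terms of $d$. For any two flats $B$ and $F$,
\begin{equation}\label{split}
u_F(x)-u_F(\pi_Bx)\ \text{ is the component of } u_B(x) \text{ normal to } F.
\end{equation}

\subsection{Auxiliary flats}

Add the flat $\{0\}$ to the given family. Set $m_{d-1}=\max(T+1,m_*)$ and $m_{k-1}=m_k^{30}$. Whenever an index $k$ is fixed, we write
\[m=m_k,\qquad M=m^8,\qquad\varepsilon=m^{-25}.\]

We define families $\Sigma_k$ of $k$-dimensional flats by downward induction. Their unions are denoted by $\Sigma_{\geq k}$, $\Sigma_{<k}$ and $\Sigma$. Each $\Sigma_k$ contains the given flats of dimension $k$, and $\Sigma_{d-1}$ contains no others.

Once $\Sigma_{\geq k}$ is known, with $k\geq1$, a \textsl{test function} is an affine function
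\[h-j\varepsilon h',\qquad j\in\mathbb Z,\quad|j|\leq1/\varepsilon,\]
where $h$ and $h'$ are coordinates of $u_F$ and $u_{F'}$ for some $F,F'\in\Sigma_{\geq k}$. For each $B\in\Sigma_k$ and each test function $\varphi$ that is not constant on $B$, we add $B\cap\{\varphi=0\}$ to $\Sigma_{k-1}$. If $|\Sigma_{\geq k}|\leq m$, this adds $O(m^{28})$ flats. By induction, $|\Sigma_{\geq k}|\leq m_k$ for every $k$.

For $0\leq k\leq d$, let $\ell_k(y)$ be the distance from $y$ to the union of $\Sigma_{<k}$. Thus $\ell_0=+\infty$, while $\ell_1\geq\dots\geq\ell_d$ are finite and $1$-Lipschitz.

\begin{lemma}\label{parallel}
Let $B\in\Sigma_k$, $F\in\Sigma_{\geq k}$ and $o,o'\in B$, with $\ell_k(o)>0$. Then
\[\|u_F(o')-u_F(o)\|\leq r_F(o)\,\frac{\|o'-o\|}{\ell_k(o)}.\]
If a vector $a$ is normal to $F$, its component parallel to $B$ has norm at most $\|a\|\,r_F(o)/\ell_k(o)$.
\end{lemma}
\textbf{Proof.} The case $k=0$ is trivial. Otherwise each coordinate $h$ of $u_F$ is a test function. On $B$, it is either constant or has no zero at distance less than $\ell_k(o)$ from $o$. Its slope along $B$ is therefore at most $|h(o)|/\ell_k(o)$. Summing squares gives the first claim. The second follows from $\langle a,o'-o\rangle=\langle a,u_F(o')-u_F(o)\rangle$. $\hfill\Box$

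\begin{lemma}\label{similar}
Assume that $x$ and $c$ are aligned at every flat of $\Sigma_{<k}$. Let $B\in\Sigma_k$ and $o\in B$, with $\|c-o\|\leq\ell_k(c)/4$.
\begin{itemize}
\item[i)] For every $Z\in\Sigma_{<k}$, $\langle u_Z(x),u_Z(o)\rangle>0$.
\item[ii)] For every $\sigma\geq0$ there is $t>0$ such that all $F\in\Sigma_{\geq k}$ with $r_F(o)\leq\sigma$ satisfy
\[\|u_F(\pi_Bx)-t\,u_F(o)\|\leq\sqrt d\,\varepsilon\,t\,\sigma.\]
\end{itemize}
\end{lemma}
\textbf{Proof.} If $k=0$, then $\pi_Bx=o$ and we take $t=1$. Assume $k\geq1$.

A positive multiple of $u_Z(x)$ lies within $r_Z(c)/4$ of $u_Z(c)$, hence within $r_Z(c)/2$ of $u_Z(o)$. Since $\|u_Z(o)\|\geq3r_Z(c)/4>0$, point i) follows.

Apply i) to $Z=B\cap\{\varphi=0\}$, where $\varphi$ is a test function not constant on $B$. The vector $u_Z(o)$ is parallel to $B$, so $\pi_Bx$ and $o$ lie strictly on the same side of $Z$ in $B$. Thus every test function, constant on $B$ or not, has the same sign at $\pi_Bx$ and at $o$.

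Among the coordinates of the maps $u_F$ considered in ii), let $h'$ maximize $|h'(o)|$. If $h'(o)=0$, all these coordinates vanish at both points, and $t=1$ works. Otherwise put $t=h'(\pi_Bx)/h'(o)>0$. For any of these coordinates $h$, the ratio $h/h'$ at $o$ lies in some interval $[j\varepsil,(j+1)\varepsilon]\subset[-1,1]$. By the agreement of signs, so does the ratio at $\pi_Bx$. Hence $|h(\pi_Bx)-th(o)|\leq\varepsilon t\sigma$. $\hfill\Box$

\subsection{Links and moves}

\begin{definition}
Two points $y$ and $z$ are linked at scale $D$ if, as functions on $\R^d$,
\[q_z-q_y=\sum_F\langle a_F,u_F\rangle,\qquad\sum_F\|a_F\|\leq D,\]
where each $F$ belongs to $\Sigma$ and is within distance $D$ of both $y$ and $z$.
\end{definition}

We may take $a_F$ normal to $F$. Taking gradients then gives
\begin{equation}\label{grad}
y-z=\frac12\sum_Fa_F,
\end{equation}
so $\|y-z\|\leq D/2$. It follows that links can be concatenated, their scales adding up.

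Links have no constant term, and this is how we use them. Suppose that $q_y(x)\leq q_z(x)$, and that $\|u_F(x)-tu_F(w)\|\leq t\eta$ for some $t>0$ and every $F$ in the link. Then
\begin{equation}\label{compare}
q_y(w)\leq q_z(w)+D\eta.
\end{equation}

\medskip

We now describe how to create linked points. Let $k\geq1$, $B\in\Sigma_k$, $o\in B$ and $0<R\leq\ell_k(o)/m$. For $F\in\Sigma$ not containing $o$, put
\[\tau_F(x)=\frac{\langle u_F(\pi_Bx),u_F(o)\rangle}{r_F(o)^2}.\]
Let $F^+$ be a flat of $\Sigma$ nearest to $o$ among those at distance at least $R/M$. Let $F^-$ be one farthest from $o$ among those at distance less than $R/M$. Both exist, and their distances $s^+$ and $s^-$ to $o$ satisfy $0\leq s^-<R/M\leq s^+\leq\ell_k(o)$. Define
\[\tau=(1-\omega)\,\tau_{F^+}+\omega\,\tau_{F^-},\qquad\omega=\frac{Ms^-}{2R}<\frac12,\]
the second term being omitted if $s^-=0$.

The function $\tau$ is affine, $\tau(o)=1$, and its gradient $\gamma$ is parallel to $B$. Each $\tau_F$ has slope at most $1/\ell_k(o)$. This follows from Lemma \ref{parallel} if $F\in\Sigma_{\geq k}$, and from $r_F(o)\geq\ell_k(o)$ otherwise. So $R\|\gamma\|\leq1/m$.

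For $\lambda\in\R$ and $v$ normal to $B$, expanding squares gives
\[q_{o+\lambda\gamma+v}-q_o=-2\langle v,u_B\rangle-2\lambda\tau+\psi(\lambda)+\|v\|^2,\qquad\psi(\lambda)=2\lambda+\lambda^2\|\gamma\|^2.\]
A \textsl{move} with data $(B,o,R)$ consists of a \textsl{base} $b\in B$ and of a \textsl{sphere}. There are two kinds, where $v$ ranges over the vectors normal to $B$ of length $R$.
\begin{itemize}
\item In a \textsl{descent}, the sphere is $\{o+v\}$ and $b=o+\lambda\gamma$, where $\lambda\in[R^2/4,R^2/2]$ solves $\psi(\lambda)=R^2$.
\item In an \textsl{ascent}, $b=o$ and the sphere is $\{o+\lambda\gamma+v\}$, where $\lambda\in[-R^2,-R^2/2]$ solves $\psi(\lambda)=-R^2$.
\end{itemize}
These solutions exist by the intermediate value theorem, and $\|\lambda\gamma\|\leq R/m$. In both cases there is $\mu\in[R^2/2,2R^2]$ such that every $z$ on the sphere satisfies
\begin{equation}\label{move}
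q_b-q_z=2\langle u_B(z),u_B\rangle-\mu\tau.
\end{equation}
By (\ref{split}), $\tau_F=\langle a,u_F\rangle-\langle a,u_B\rangle$ with $\|a\|=1/r_F(o)$. So the coefficients of $\tau$ have total norm at most $2/s^++2\omega/s^-\leq3M/R$, and
\begin{equation}\label{movelink}
b\text{ and }z\text{ are linked at scale }8MR+s^+.
\end{equation}

For $k=0$, both moves have base $o$ and sphere $\{o+v\}$. Equation (\ref{move}) then holds with $\tau=1$ and $\mu=R^2$, and we will not need a link.

To \textsl{descend from $y$ to $B$} means to perform the descent with $o=\pi_By$ and $R=r_B(y)$. Its sphere contains $y$, and its base is within $2R$ of $y$. If $y\in B$, the base is $y$ itself and there is no sphere.

A \textsl{shell} is a subset of the sphere of a move that is $R/m^3$-dense in it and has $m^{O(1)}$ points, the exponent being linear in $d$.

\subsection{Construction of the sites}

Let $P_{-1}$ consist of one unit vector. For $k=0,\dots,d-1$, a point $p\in P_{k-1}$ is \textsl{active at round $k$} if
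\[\ell:=\ell_k(p)>0\qquad\text{and}\qquad\ell_{k+1}(p)\leq G:=\ell/m^{10}.\]
Each active point receives a \textsl{cluster}, built in four steps.

\begin{itemize}
\item[a)] Descend from $p$ to a nearest flat $B_1\in\Sigma_k$. The base of this move is the \textsl{base point} of $B_1$. If $p\notin B_1$, take a shell of this move that contains $p$.

\item[b)] If $k=0$, every flat of $\Sigma_0$ is its own base point.

If $k\geq1$, let $\Omega$ be the closed ball with center $p$ and radius $\ell/m$. For flats $B,B'\in\Sigma_k$ meeting $\Omega$, let $\delta(B,B')$ be the distance between $B\cap\Omega$ and $B'\cap\Omega$. Join them by an edge if $\delta(B,B')\leq G$. Take a minimum spanning tree of the component of $B_1$, rooted at $B_1$. Obtain the base point of each other flat of the tree by descending to it from the base point of its parent.

\item[c)] For each base point $b$ of a flat $B$, consider all radii $R\leq G$ of the form
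\[R=j\,r_F(b)/m^5,\qquad F\in\Sigma_{\geq k},\quad b\notin F,\quad j\in\{1,\dots,m^{13}\}.\]
For each of them, take a shell of the ascent $(B,b,R)$.

\item[d)] The cluster consists of the base points and of those shell points $z$ such that $\ell_{k+1}(z)\geq R/2$, where $R$ is the radius of the shell.
\end{itemize}

The cluster of $p$ contains $p$. Let $P_k$ be the union of $P_{k-1}$ and of all the clusters, and let $P=P_{d-1}$. A cluster has at most $m$ base points and $1+m^{15}$ shells. As $m_k\leq m_{d-1}^{30^{d-1}}$, the cardinality of $P$ is polynomial in $T$, with an exponent singly exponential in $d$.

\begin{lemma}\label{cluster}
All the moves above are well defined. Consider the cluster of $p$ at round $k$.
\begin{itemize}
\item[i)] Let $b$ be the base point of $B$, and let $B'\in\Sigma_k$ satisfy $r_{B'}(b)\leq G$. Then $B'$ has a base point $b'$, and
\[\|b-b'\|\leq4m\min\big(r_{B'}(b),r_B(b')\big).\]
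If $k\geq1$, then $b$ and $b'$ are linked at scale $18m^9r_{B'}(b)$.
\item[ii)] If $k\geq1$, every point of the cluster is within $\ell/m$ of $p$, and is linked to $p$ at scale $O(\ell)$.
\end{itemize}
\end{lemma}
\textbf{Proof.} There is nothing to prove for $k=0$, so let $k\geq1$. On $\Omega$ we have $\ell/2\leq\ell_k\leq2\ell$. Apply Lemma \ref{parallel} at a point realizing $\delta(B,B')$. It gives $r_{B'}(y)\leq2\delta(B,B')$ for every $y\in B\cap\Omega$. Conversely, $\delta(B,B')\leq r_{B'}(y)$ if moreover $\pi_{B'}y\in\Omega$.

The descent along an edge of weight $\delta$ thus has radius $R\leq2\delta\leq2G$, and displaces the base point by at most $4\delta$. By induction along the tree, the whole construction stays within $6mG$ of $p$, far inside $\Omega$. In particular the condition $R\leq\ell_k(o)/m$ always holds.

In such a descent, the distance from $o$ to the parent flat lies between $\delta\geq R/2$ and $R$. So $s^+\leq R$, and (\ref{movelink}) gives a link at scale $18M\delta$.

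Under the assumption of i), $B$ and $B'$ are adjacent, so $b'$ exists. Moreover $\delta(B,B')\leq\min(r_{B'}(b),r_B(b'))$. In a minimum spanning tree, every edge of the path from $B$ to $B'$ has weight at most $\delta(B,B')$. There are at most $m$ such edges, which proves i).

For ii), the moves of steps a) and c) give links at scale at most $8MG+2\ell$. A path in the tree gives a link at scale at most $18mMG\leq\ell$. $\hfill\Box$

\bigskip

Every $c\in P$ has \textsl{ancestors} $z_j\in P_j$, for $-1\leq j\leq d-1$, with $z_{d-1}=c$. Here $z_j$ belongs to the cluster of $z_{j-1}$ if the latter is active at round $j$, and $z_j=z_{j-1}$ otherwise.

Let $1\leq i\leq d$. For $j\geq i$ we have $\ell_j\leq\ell_i$, so Lemma \ref{cluster} gives $\|z_j-z_{j-1}\|\leq\ell_i(z_{j-1})/m_*$. There are at most $d$ such steps, hence
\begin{equation}\label{ancestor}
\|c-z_{i-1}\|\leq\frac{\ell_i(z_{i-1})}{100},\quad\text{and $c$ is linked to $z_{i-1}$ at scale }O\big(\ell_i(z_{i-1})\big).
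\end{equation}

This already gives the second part of Theorem \ref{flats}. If the given flats contain the origin, so do all the flats of $\Sigma$. Then $P_0$ consists of the origin, which is never active later, and of an $m_0^{-3}$-dense subset of the unit sphere. Evaluating a link at $0$ shows that linked points have the same norm.

\subsection{Proof of the alignment}

Fix $x\in\R^d$ and a point $c\in P$ nearest to $x$. We prove by induction on $\dim A$ that $x$ and $c$ are aligned at every $A\in\Sigma$ not containing $c$.

Put $r=r_A(c)>0$, and let $k$ be the smallest index such that $\ell_{k+1}(c)\leq m_kr$. Then $k\leq\dim A$ and, by minimality,
\[\ell_k(c)>m^{30}r.\]
So $c$ lies on no flat of $\Sigma_{<k}$, and by induction $x$ and $c$ are aligned at all of these flats. Within distance $m^{13}r$ of $c$ we have $\ell_k\geq m^{30}r/2$. Every flat of $\Sigma$ meeting this ball belongs to $\Sigma_{\geq k}$, and Lemma \ref{similar} applies whenever $o$ lies in it.

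Let $p=z_{k-1}$ and $z=z_k$ be ancestors of $c$. By (\ref{ancestor}), $\ell_k(p)\geq m^{30}r/2$ and $\ell_{k+1}(z)\leq2mr$. In particular $G\geq m^{20}r/2$. The point $p$ is active at round $k$, for otherwise $z=p$ and these inequalities would make it active.

Hence $z$ belongs to the cluster of $p$. Either $z$ lies on a shell of a move with data $(B,o,R)$ and base $b$, or it is the base point of a flat $B$. In the latter case we put $R=0$ and $o=b=z$. In both cases $R/2\leq\ell_{k+1}(z)\leq R$, so (\ref{ancestor}) gives
\begin{equation}\label{setup}
R\leq4mr,\qquad\|c-o\|\leq2R,\qquad\text{$c$ and $z$ are linked at scale }O(R).
\end{equation}

\subsubsection{First case: some flat is at a comparable distance from $o$}

Assume that some $F\in\Sigma$ satisfies
\[\frac{R+r}{m^3}\leq s:=r_F(o)\leq m(R+r).\]
Put $D=m^{12}r$. Apply Lemma \ref{similar} at $\pi_Bc$ with $\sigma=2D$, and set $w=\pi_Bc+u_B(x)/t$. By (\ref{split}), every $F'\in\Sigma$ within $D$ of $c$ satisfies
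\begin{equation}\label{virtual}
\|u_{F'}(x)-t\,u_{F'}(w)\|\leq2\sqrt d\,\varepsilon tD.
\end{equation}
Since $\varepsilon D^2=r^2/m$, inequality (\ref{compare}) shows that every $c'\in P$ linked to $c$ at scale $D$ satisfies
\begin{equation}\label{nearest}
q_c(w)\leq q_{c'}(w)+O(r^2/m).
\end{equation}
If $k=0$, we take $t=1$ and $w=x$. Then (\ref{nearest}) holds for every $c'\in P$, and the statements about links in the rest of this case are not needed.

We claim that $\|w-c\|\leq r/5$. Together with (\ref{virtual}) for $F'=A$, this shows that $x$ and $c$ are aligned at $A$.

Suppose otherwise, and let $y$ be the point of $[c,w]$ at distance $r/5$ from $c$. It is enough to find $c'\in P$, linked to $c$ at scale $D$, with $\|c'-y\|\leq r/10$. Indeed $\|w-c'\|\leq\|w-c\|-r/10$ then gives $q_c(w)-q_{c'}(w)\geq r^2/50$, contradicting (\ref{nearest}).

\medskip

\noindent\textsl{The base point.} Let $B'\in\Sigma_k$ be nearest to $y$. Its distance $R_y=\ell_{k+1}(y)$ is at most $2R+r/5\leq9mr$. So $r_{B'}(b)=O(mr)$, which is less than $G$. By Lemma \ref{cluster}, $B'$ has a base point $b'$ with $\|b-b'\|=O(m^2r)$, linked to $b$ at scale $O(m^{10}r)$.

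If $R>0$, the move of $z$ has $s^+\leq s$, because $s\geq R/M$. By (\ref{movelink}) and (\ref{setup}), $c$ and $b'$ are therefore linked at scale $O(m^{10}r)$. If $R_y\leq r/50$, we take $c'=b'$.

\medskip

\noindent\textsl{The shell point.} Assume $R_y>r/50$. Some flat of $\Sigma_{\geq k}$ is at a distance $s'\in[r/m^5,m^3r]$ from $b'$. To see this, note that $|r_F(b)-s|\leq s/4$ by Lemma \ref{parallel}. If $\|b-b'\|\leq s/2$, then $s/4\leq r_F(b')\leq2s$, and $F$ works. Otherwise Lemma \ref{cluster} gives $s/(8m)\leq r_B(b')\leq\|b-b'\|$, and $B$ works.

The radii $js'/m^5$ have spacing at most $r/m^2$ and reach at least $m^3r$. So step c) takes a shell with base $b'$ and radius $R'$, where $|R'-R_y|\leq r/m^2$. Choose $c'$ on this shell with
\[\|u_{B'}(c')-u_{B'}(y)\|\leq r/m^2+R'/m^3=O(r/m^2).\]
As $s'\geq R'/M$, this ascent has $s^+\leq s'$. By (\ref{movelink}), $c'$ is linked to $b'$, and hence to $c$, at scale $O(m^{10}r)\leq D$.

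\medskip

\noindent\textsl{The distance from $c'$ to $y$.} For both choices of $c'$, it remains to bound the component of $c'-y$ parallel to $B'$. It is zero if $k=0$. Otherwise (\ref{grad}) writes $c'-c$ as a sum of vectors of total norm at most $D$, each normal to a flat within $2D$ of $b'$. Also $y-c$ is normal to $B$, because $w-c$ is. By Lemma \ref{parallel} at $b'$, this component has norm
\[O\big(D^2/\ell_k(b')\big)=O(r/m^6).\]
Thus $\|c'-y\|\leq r/10$. Finally, if $c'$ is a shell point, then $\|c'-y\|=O(r/m^2)$ and $\ell_{k+1}(c')\geq R_y-O(r/m^2)\geq R'/2$. So $c'$ is kept at step d) and belongs to $P$. This proves the claim.

\subsubsection{Second case: no flat is at a comparable distance from $o$}

By (\ref{setup}), $r_A(o)\leq r+2R$. As we are not in the first case, $r_A(o)<(R+r)/m^3$. Since $r\leq r_A(o)+2R$, we get $r\leq3R$. In particular $R>0$, and $z$ lies on a shell.

Call a flat of $\Sigma$ \textsl{inner} if it is within $mR$ of $o$. Inner flats belong to $\Sigma_{\geq k}$, and their largest distance $\sigma$ to $o$ is at most $4R/m^3$. They include $A$, $B$ and all the flats in the link between $c$ and $z$.

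The whole shell of $z$ is kept at step d). Indeed, a flat $B'\in\Sigma_k$ passing within $R/2$ of a point $z'$ of the shell is inner. By Lemma \ref{parallel}, applied on $B'$ at $\pi_{B'}o$, its points within $3R$ of $o$ are within $2\sigma$ of $B$. This contradicts $r_B(z')=R$.

Put $V=u_B(x)$, and let $Y$ be the maximum of $\|u_F(\pi_Bx)\|$ over the inner flats. We first show that the function $\tau$ of the move satisfies
\begin{equation}\label{tau}
R\,\tau(x)>\frac{m^3}{40}\,Y-\|V\|.
\end{equation}
For $k=0$ this is clear, since $\tau=1$ and $Y=\sigma$. For $k\geq1$, Lemma \ref{similar} gives $t>0$ for this $\sigma$, and $Y\leq2t\sigma$.

Observe that every $\tau_F$ satisfies $\tau_F(x)>-\|V\|/R$. If $F\in\Sigma_{\geq k}$, we even have $\tau_F(x)>0$, by Lemma \ref{similar} ii) with $r_F(o)$ in place of $\sigma$. If $F\in\Sigma_{<k}$, then (\ref{split}) and Lemma \ref{similar} i) give
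\[\tau_F(x)=\frac{\langle u_F(x)-V,u_F(o)\rangle}{r_F(o)^2}>-\frac{\|V\|}{r_F(o)}\geq-\frac{\|V\|}{R}.\]
There are now three possibilities.
\begin{itemize}
\item If $\sigma=0$, then $Y=0$ and the observation gives (\ref{tau}).
\item If $0<\sigma<R/M$, then $s^-=\sigma$ and $\tau_{F^-}(x)\geq t/2$. So $R\omega\tau_{F^-}(x)\geq M\sigma t/4\geq MY/8$. The observation applied to $F^+$ gives (\ref{tau}).
\item If $\sigma\geq R/M$, then $F^+$ is inner and $s^+\geq\sigma/M$. So $\tau_{F^+}(x)\geq t(1-\sqrt d\,\varepsilon M)\geq t/2$. The term of $F^-$ is non-negative, hence $R\tau(x)\geq Rt/4\geq m^3Y/32$. As $Rt>0$, this gives (\ref{tau}).
\end{itemize}

By (\ref{split}), $\|u_F(x)\|\leq Y+\|V\|$ for every inner flat. Since $b\in P$, equation (\ref{move}) and the link between $c$ and $z$ give
\[0\leq q_b(x)-q_c(x)\leq2R\|V\|-\mu\tau(x)+O(R)\big(Y+\|V\|\big).\]
Thus $R\tau(x)\leq O(Y+\|V\|)$. Comparing with the strict inequality (\ref{tau}), we obtain
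\[V\neq0\qquad\text{and}\qquad Y=O\big(\|V\|/m^3\big).\]

Put $t'=\|V\|/R$ and $w=\pi_Bz+V/t'$, which is a point of the sphere of the move. For an inner flat $F$, Lemma \ref{parallel} gives $r_F(\pi_Bz)\leq2\sigma$. So, by (\ref{split}),
\begin{equation}\label{conical}
\|u_F(x)-t'u_F(w)\|=\|u_F(\pi_Bx)-t'u_F(\pi_Bz)\|=O\big(t'R/m^3\big).
\end{equation}
Let $z'\in P$ be a point of the shell within $R/m^3$ of $w$. By (\ref{move}),
\[q_{z'}-q_z=2\langle u_B(z)-u_B(z'),u_B\rangle.\]
Hence $z'$ is linked to $c$ at scale $O(R)$, through inner flats only. Inequality (\ref{compare}) yields
\[q_c(w)\leq q_{z'}(w)+O(R^2/m^3)=O(R^2/m^3).\]
Since $R\leq4mr$, it follows that $\|w-c\|=O(r/\sqrt m)$. Applying (\ref{conical}) to $A$, we conclude that
\[\|u_A(x)/t'-u_A(c)\|\leq\|w-c\|+O(R/m^3)\leq r/4.\]
So $x$ and $c$ are aligned at $A$. This completes the induction and the proof of Theorem \ref{flats}. $\hfill\Box$

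\begin{thebibliography}{99}

\bibitem{VC} A.~Abdelkader, C.~Bajaj, M.~Ebeida, A.~Mahmoud, S.~Mitchell, J.~Owens and A.~Rushdi. VoroCrust: Voronoi meshing without clipping. \textsl{ACM Trans. Graph.} 39, 2020.

\bibitem{Bis} C.~J. Bishop. Nonobtuse triangulations of PSLGs. \textsl{Discrete Comput. Geom.} 56, 2016.

\bibitem{CLS} N.~Cesa-Bianchi, G.~Lugosi and G.~Stoltz. Regret minimization under partial monitoring. \textsl{Math. Oper. Res.} 31, 2006.

\bibitem{CCY} D.~Cohen-Steiner, \'E.~Colin de Verdi\`ere and M.~Yvinec. Conforming Delaunay triangulations in 3D. \textsl{Comput. Geom.} 28, 2004.

\bibitem{ET} H.~Edelsbrunner and T.~S. Tan. An upper bound for conforming Delaunay triangulations. \textsl{Discrete Comput. Geom.} 10, 1993.

\bibitem{FV97} D.~Foster and R.~Vohra. Calibrated learning and correlated equilibrium. \textsl{Games Econom. Behav.} 21, 1997.

\bibitem{FV98} D.~Foster and R.~Vohra. Asymptotic calibration. \textsl{Biometrika} 85, 1998.

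\bibitem{HP} S.~Har-Peled. A replacement for Voronoi diagrams of near linear size. \textsl{Proc. 42nd FOCS}, 2001.

\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \textsl{J. Res. Nat. Bur. Standards} 49, 1952.

\bibitem{KKM} B.~Kirchheim, E.~Kopeck\'a and S.~M\"uller. Monotone curves. \textsl{Math. Ann.} 351, 2011.

\bibitem{LMS} G.~Lugosi, S.~Mannor and G.~Stoltz. Strategies for prediction under imperfect monitoring. \textsl{Math. Oper. Res.} 33, 2008.

\bibitem{Mos} T.~Mostowski. Lipschitz equisingularity. \textsl{Dissertationes Math.} 243, 1985.

\bibitem{MMG} M.~Murphy, D.~M. Mount and C.~W. Gable. A point-placement strategy for conforming Delaunay tetrahedralization. \textsl{Internat. J. Comput. Geom. Appl.} 11, 2001.

\bibitem{Per} V.~Perchet. Internal regret with partial monitoring: calibration-based optimal algorithms. \textsl{J. Mach. Learn. Res.} 12, 2011. Numbering refers to arXiv:1102.4442.

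\bibitem{SDHK} S.~Salzberg, A.~Delcher, D.~Heath and S.~Kasif. Best-case results for nearest-neighbor learning. \textsl{IEEE Trans. Pattern Anal. Mach. Intell.} 17, 1995.

\end{thebibliography}

\end{document}
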